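# By how much can Metropolized Hamiltonian Monte Carlo outperform the Metropolis-adjusted Langevin algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Metropolized Hamiltonian Monte Carlo (HMC) with the Metropolis-adjusted Langevin algorithm (MALA) on one and the same target on $\mathbb R^d$, whose log-density is smooth and has a Lipschitz Hessian in Frobenius norm. For $K$ leapfrog steps of size $\eta\le d^{-1/4}$, with $K\eta$ at most a small power of $d$, the largest possible advantage of HMC is $\exp(\Theta(K^2\eta^6d))$, up to polynomial factors. In particular, there are targets on which HMC mixes from a warm start with $\tilde O(d^{1/4})$ gradient evaluations, while MALA needs superpolynomially many at every step-size. The gain comes from the discretization error, and exact HMC is also superpolynomially slow on these targets. The leapfrog errors of many coordinates add up to a steady force, which carries the trajectory across a barrier and returns the energy before the Metropolis test.

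## 1 Introduction

HMC with the leapfrog integrator is a standard method for sampling a smooth density, and MALA is the special case with one leapfrog step. The usual explanation of the benefit of $K>1$ steps is that momentum replaces diffusive motion by ballistic motion. On this view, one HMC iteration does the work of at most $K^2$ MALA iterations. The numerical error is only a cost, and a bottleneck that traps MALA traps HMC too.

Chen, Gatmiry and Jiang [CGJ23] asked when HMC outperforms MALA. They proved a gradient complexity of $\tilde O(d^{1/4})$ for smooth targets that have a Frobenius-Lipschitz Hessian and satisfy isoperimetry. Their proof rests on the approximate invariance of the Gibbs measure along the leapfrog trajectory, which they establish when
$$\Lambda:=K\eta^3\sqrt d$$
is small.

We ask how large the advantage can be on a single target in their smoothness class. The answer is governed by $\Lambda$. For small $\Lambda$ the advantage is at most quadratic. For large $\Lambda$, invariance can fail in the middle of a trajectory and be restored at its end. HMC can then cross barriers of height of order $\Lambda^2$, and this order cannot be improved.

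### 1.1 Related work

For regular product targets, the costs of MALA and HMC scale as $d^{1/3}$ and $d^{1/4}$ [RR98, BPR+13]. For smooth strongly log-concave targets with condition number $\kappa$, the warm-start cost of MALA is $\tilde\Theta(\kappa\sqrt d)$ [WSC22]. Since [CGJ23], warm starts have been computed at cost $\tilde O(d^{1/4})$ [ZAC26], and $\sqrt\kappa$ rates have been proved for Metropolized HMC variants under Hessian regularity [Bou26, Obe26]. All these improvements are polynomial.

The known limitations also point to polynomial gains. Lifting a reversible process gives at most a square-root speedup [CLP99, EL24]. Closest to our question, Mangoubi, Pillai and Smith [MPS18] bounded the conductance of *exact* HMC by the integration time multiplied by the isoperimetric ratio. They concluded that HMC is often no better than a random walk on multimodal targets, and expected similar conclusions for suitable numerical implementations. Our results determine when this holds for the leapfrog implementation. We know of no earlier superpolynomial separation between it and MALA on smooth targets.

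Several ingredients are borrowed. The change of measure along the trajectory and the cancellation in Lemma 6 come from [CGJ23]. Our comparison of Dirichlet forms follows the ideas of [DS93, ALPW22]. The modified Hamiltonian of the leapfrog scheme is classical [HLW06], and [SCC13] interprets integration error as work. The construction uses isochronous potentials [LL76, §12] and a slow particle coupled to oscillators, as in [Zwa73].

### 1.2 Our contribution

Theorem 1 constructs a target on which HMC mixes in polynomial time and MALA needs $e^{c\Lambda^2}$ iterations. Theorem 2 shows that the advantage is at most $e^{C\Lambda^2}$ on every target, up to polynomial factors. Table 1 shows the case $\eta=d^{-1/4}$, where $\Lambda$ equals the trajectory length $K\eta$.

| Sampler | Cost from a warm start |
|---|---|
| Metropolized HMC with parameters $(K,\eta)$ | $\le d^{1/4}\Lambda^{C}$ |
| MALA, any step-size | $\ge e^{c\Lambda^2}$ |
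| Exact HMC, any integration time $t$ | $\ge e^{c\Lambda^2}$ |
| Metropolized HMC with parameters $(mK,\eta/m)$ | $\ge e^{c\Lambda^2}$ |

*Table 1. Costs on the target of Theorem 1. Cost means gradient evaluations, except that an iteration of exact HMC is charged $1+t$. The integer $m$ is a universal constant.*

Section 2 gives background. Section 3 states the results and derives them from five lemmas. Section 4 bounds the energy error, and Section 5 constructs the target. Sections 6 and 7 analyze the moves between and within its modes.

## 2 Preliminaries

### 2.1 Markov chain basics

For a kernel $\mathcal T$ that is reversible with respect to $\mu$, the flow between two sets is $\mathcal Q(S,S')=\int_S\mathcal T_q(S')\,\mu(dq)$. The lazy chain has kernel $(I+\mathcal T)/2$.

A law $\mu_0$ is $M$-warm if $\mu_0\le M\mu$. The mixing time $\tau(\epsilon)$ is the least number of lazy iterations that brings every $2$-warm law within total variation distance $\epsilon$ of $\mu$. An $M$-warm start needs at most $\tau(\epsilon/M)$ iterations, because $(1-1/M)\mu+\mu_0/M$ is $2$-warm.

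### 2.2 HMC basics

Let $\mu\propto e^{-f}$, $H(q,p)=f(q)+|p|^2/2$ and $\pi\propto e^{-H}$. A leapfrog step maps $z_k=(q_k,p_k)$ to $z_{k+1}$ by
$$p_{k+\frac12}=p_k-\tfrac\eta2\nabla f(q_k),\qquad q_{k+1}=q_k+\eta p_{k+\frac12},\qquad p_{k+1}=p_{k+\frac12}-\tfrac\eta2\nabla f(q_{k+1}).$$
Write $H_k=H(z_k)$. Metropolized HMC draws $p_0\sim\mathcal N(0,I)$ and accepts $q_K$ with probability $\min\{1,e^{H_0-H_K}\}$. Its mixing time is $\tau_{K,\eta}$, so that of MALA is $\tau_{1,\eta}$. Exact HMC follows Hamilton's equations instead and always accepts.

Unless stated otherwise, $z_0\sim\pi$. The leapfrog map preserves volume, so for every $\psi\ge0$,
$$\mathbb E\big[\psi(z_k)e^{H_0-H_k}\big]=\mathbb E_\pi\psi.\tag{1}$$

### 2.3 Notation

The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. For a random vector $\xi$, we write $\|\xi\|_j=(\mathbb E|\xi|^j)^{1/j}$.

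### 2.4 Regularity properties of the target

Let $\mathcal F_d$ be the class of $f\in C^3(\mathbb R^d)$ such that $e^{-f}$ is integrable and, for all $q,u$,
$$\|\nabla^2f(q)\|_{\rm op}\le1,\qquad \|\nabla^3f(q)[u,\cdot,\cdot]\|_F\le|u|.$$
HMC for $f(\beta\,\cdot)$ with step-size $\eta$ is a rescaling of HMC for $f$ with step-size $\beta\eta$. Hence $\mathcal F_d$ covers the $L$-smooth, $\gamma L^{3/2}$-strongly Hessian Lipschitz potentials of [CGJ23], with $\eta$ replaced by $\eta L^{1/2}\max\{1,\gamma\}^{1/3}$.

Exponentiating and integrating the inequality $f(q-u)\le f(q)-u\cdot\nabla f(q)+|u|^2/2$ gives
$$\mathbb E_\mu e^{u\cdot\nabla f}\le e^{|u|^2/2}\qquad(f\in\mathcal F_d).\tag{2}$$

## 3 Main results

**Theorem 1 (Separation).** *There are universal constants $c,C>0$ with the following property. Suppose that $d\ge C$, $\eta\le d^{-1/4}$, $K\eta\le d^{c}$ and $\Lambda\ge C\sqrt{\log d}$. Then there is a smooth $f\in\mathcal F_d$ such that:*

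*(a) $\tau_{K,\eta}\big(1/(K\eta)\big)\le(K\eta)^C$;*

*(b) $\tau_{1,\eta'}(1/4)\ge e^{c\Lambda^2}$ for every $\eta'>0$;*

*(c) exact HMC with any integration time $t$ has $\tau(1/4)\ge e^{c\Lambda^2}/(1+t)$.*

**Theorem 2 (Comparison).** *Let $f\in\mathcal F_d$, $\eta\le d^{-1/4}$ and $\epsilon\le1/4$. Let $N=K\tau_{K,\eta}(\epsilon^2)$ be the gradient complexity of HMC, and let $\ell=\log(N/\epsilon^2)$. If $\Lambda^2+\ell\le c\sqrt d$, then*
$$\tau_{1,\eta}(\epsilon)\le3KN\log(1/\epsilon)\,\exp\big(C\Lambda^2+C\Lambda\sqrt\ell\big).$$

The condition $\Lambda\le\ell^{-1/2}$ is the acceptance condition of [CGJ23], up to logarithms. Under it, Theorem 2 says that HMC gains at most a factor $O(K\log(1/\epsilon))$. More generally, for $\eta\le d^{-1/4}$ and $K\eta\le d^c$, HMC can have polynomial cost while MALA has superpolynomial cost if and only if $\Lambda^2/\log d\to\infty$.

Taking $\eta=d^{-1/4}$, with $K\eta\asymp\log d$ or $K\eta\asymp d^\alpha$, gives the first corollary.

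**Corollary 1.** *There are targets in $\mathcal F_d$ on which HMC reaches any fixed accuracy with $\tilde O(d^{1/4})$ gradient evaluations, while optimally tuned MALA needs $d^{\,c\log d}$. For every small $\alpha>0$, there are targets on which these costs are at most $d^{1/4+C\alpha}$ and at least $\exp(cd^{2\alpha})$, respectively.*

**Corollary 2 (A finer integrator is slower).** *There is a universal integer $m$ such that the target of Theorem 1 satisfies $\tau_{mK,\eta/m}(1/16)\ge e^{c\Lambda^2}$.*

*Proof.* Let $c_1\le1$ be the constant in Theorem 1(b). The refinement replaces $\Lambda$ by $\Lambda/m^2$. The hypotheses give $K\le d$, so after enlarging $C$ we have $mK\le e^{c_1\Lambda^2/16}$. If $\tau_{mK,\eta/m}(1/16)\le e^{c_1\Lambda^2/4}$, Theorem 2 gives
$$\tau_{1,\eta/m}(1/4)\le5\exp\big((3c_1/8+C/m^2)\Lambda^2\big).$$
For large $m$ this contradicts Theorem 1(b). ∎

The target in Theorem 1 is built for the given pair $(K,\eta)$, and all samplers use the identity mass matrix. We have not optimized the exponents.

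**Main proof strategy.** We use the following consequence of the $s$-conductance bound of Lovász and Simonovits.

**Lemma 1 ([LS93]; see [CGJ23, Lemma 1]).** *Suppose that $\mathcal Q(S,S^c)\ge\alpha$ whenever $\min\{\mu(S),\mu(S^c)\}>s_0$. Then $k$ lazy iterations from a $2$-warm start give total variation error at most $2s_0+2(1-\alpha^2/2)^k$.*

Theorem 2 rests on a bound for the energy at all intermediate steps, proved in Section 4.

**Lemma 2 (Energy along a trajectory).** *Let $f\in\mathcal F_d$, $\eta\le d^{-1/4}$, $\delta\le1/4$ and $\ell=\log(K/\delta)$. If $\Lambda^2+\ell\le c\sqrt d$, then*
$$\mathbb P\Big(\max_{k\le K}H_k-H_0>C(\Lambda^2+\Lambda\sqrt\ell)\Big)\le\delta.$$

For Theorem 1, we work with parameters that satisfy
$$d\ge C,\quad\eta\le\beta_0d^{-1/4},\quad T:=K\eta\in1+2\pi\mathbb Z,\quad T\le d^c,\quad\Lambda\ge C\sqrt{\log d},\tag{3}$$
where $\beta_0\le1$ is a universal constant. For such parameters, Section 5 constructs a smooth potential $f$ and two disjoint sets $\mathcal M_\pm$, its modes. The next three lemmas concern this potential.

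**Lemma 3 (Geometry).** *We have $f(\beta\,\cdot)\in\mathcal F_d$ for $0<\beta\le\beta_0$. The function $f$ is even in its first coordinate $x_1$, and $\mu$ has a standard Gaussian factor of dimension at least $d/3$. For some $R\asymp\Lambda$,*
$$\mu(|x_1|\le R)\le e^{-R^2/32},\qquad\mu(\mathcal M_-\cup\mathcal M_+)\ge1-CT^{-2}.$$

**Lemma 4 (Barrier crossing).** *HMC with parameters $(K,\eta)$ satisfies $\mathcal Q(\mathcal M_-,\mathcal M_+)\ge T^{-9}$.*

**Lemma 5 (Mixing within a mode).** *For the same chain, either mode $\mathcal M$ and every measurable $S$,*
$$\min\{\mu(S\cap\mathcal M),\mu(S^c\cap\mathcal M)\}\le T^4\big(\mathcal Q(S,S^c)+T^{-20}\big).$$

### 3.1 Proof of Theorem 1

Call the given step-size $\eta_0$. Since $K\eta_0\ge\Lambda$ is large, we can choose $\beta\in[\beta_0/2,\beta_0]$ so that $\eta=\beta\eta_0$ satisfies (3). This changes $\Lambda$ by a constant factor. The required potential is $f(\beta\,\cdot)$, and by scaling it suffices to study $f$ with step-size $\eta$.

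**Part (a).** Suppose that $\mathcal Q(S,S^c)<T^{-14}$. By Lemma 5, each mode lies in $S$ or in $S^c$, up to a set of measure $2T^{-10}$. If the two modes lay on opposite sides, Lemma 4 would give $\mathcal Q(S,S^c)\ge T^{-9}-4T^{-10}$, a contradiction. So they lie on the same side, and $\min\{\mu(S),\mu(S^c)\}\le CT^{-2}$.

Lemma 1 therefore applies with $s_0=T^{-3/2}$ and $\alpha=T^{-14}$. After $\lceil T^{29}\rceil$ iterations, the error is at most $3T^{-3/2}\le1/(K\eta_0)$.

**Parts (b) and (c).** Let $S=\{x_1<0\}$ and start from the $2$-warm law $\mu(\cdot\mid S)$. After $k$ iterations, the mass in $S^c$ is at most $2k\mathcal Q(S,S^c)$. Hence $\tau(1/4)\ge1/(8\mathcal Q(S,S^c))$, and it remains to bound the flow.

For MALA with $\eta'\le1$, a crossing requires $|x_1|\le R$ or $|v_1|+|\partial_1f|\ge R$, where $v_1$ is the momentum of $x_1$. By Lemma 3 and (2), this has probability at most $e^{-cR^2}$.

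For MALA with $\eta'>1$, the flow is at most $\mathbb Ee^{(H_0-H_1)/2}$. This expectation factorizes over independent blocks of coordinates, and each factor is at most $1$ by (1) and Jensen's inequality. On a standard Gaussian coordinate, the leapfrog step is a matrix $B$ with $\det B=1$ and $\|B\|_F^2=2+\eta'^6/16$. The corresponding factor is
$$\det\big((I+B^\top B)/2\big)^{-1/2}=(1+\eta'^6/64)^{-1/2}.$$
Thus the flow is at most $e^{-cd}\le e^{-cR^2}$.

For exact HMC, a crossing path either starts in $\{|x_1|\le R\}$ or satisfies $\int_0^t|v_1|\mathbf 1\{|x_1|\le R\}\,dt'\ge R$. The path is stationary, so Markov's inequality gives $\mathcal Q(S,S^c)\le(1+t/R)e^{-R^2/32}$. ∎

### 3.2 Proof of Theorem 2

Put $k_0=\tau_{K,\eta}(\epsilon^2)$ and $\delta=\epsilon^2/k_0$. Let $h=C(\Lambda^2+\Lambda\sqrt\ell)$ be the threshold in Lemma 2. The lazy operator $P_K$ satisfies $0\preceq P_K\preceq I$, and its Dirichlet form is
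$$\mathcal E_K(\psi)=\tfrac14\mathbb E\big[(\psi(q_K)-\psi(q_0))^2\min\{1,e^{H_0-H_K}\}\big].$$

On the event $\max_kH_k-H_0\le h$, every $k<K$ satisfies
$$1\le e^h\,e^{H_0-H_k}\min\{1,e^{H_k-H_{k+1}}\}.$$
Apply Cauchy–Schwarz to the $K$ increments of $\psi(q_k)$, and apply (1) to each resulting term. For $|\psi|\le1$ this gives
$$\mathcal E_K(\psi)\le K^2e^h\mathcal E_1(\psi)+\delta.$$

If in addition $\psi$ has mean zero, then $1+\psi$ is a $2$-warm density, so $\langle\psi,P_K^{k_0}\psi\rangle\le2\epsilon^2$. Since $I-P_K^{k_0}\preceq k_0(I-P_K)$,
$$\|\psi\|_2^2\le k_0\mathcal E_K(\psi)+2\epsilon^2\le A\,\mathcal E_1(\psi)+3\epsilon^2,\qquad A:=KNe^h.$$

Apply this to $\psi_k=P_1^k\psi$ and use $\|\psi_k\|_2^2-\|\psi_{k+1}\|_2^2\ge\mathcal E_1(\psi_k)$. By induction, $\|\psi_k\|_2^2\le3\epsilon^2+e^{-k/A}$. The total variation error is at most $\|\psi_k\|_2/2$, which is at most $\epsilon$ once $k\ge2A\log(1/\epsilon)$. ∎

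## 4 Energy error

The one-step estimate in [CGJ23] grows like $j^{3/2}$ in the moment order $j$. We need sub-Gaussian growth.

**Lemma 6.** *If $f\in\mathcal F_d$, $\eta\le d^{-1/4}$ and $2\le j\le\sqrt d$, then $\|H_1-H_0\|_j\le C_0\eta^3\sqrt{dj}$ for a universal constant $C_0$.*

### 4.1 Intermediate concentration results

Let $(\mathfrak q_t,\mathfrak p_t)$ be the exact flow from $z_0$, which is stationary. Put $\xi_t=\nabla f(\mathfrak q_t)$ and $B=\nabla^3f(\mathfrak q_t)$. Then $\dot\xi=\nabla^2f\,\mathfrak p$ and $\ddot\xi=B[\mathfrak p,\mathfrak p]-\nabla^2f\,\xi$. We claim that, for $2\le j\le3\sqrt d$,
$$\|\mathfrak p\|_j+\|\xi\|_j+\|\dot\xi\|_j+\|\ddot\xi\|_j\le C\sqrt d,\qquad\|\xi\cdot\dot\xi\|_j+\|\mathfrak p\cdot\ddot\xi\|_j\le C\sqrt{dj}.\tag{4}$$

Averaging (2) over $u\sim\mathcal N(0,I/2)$ gives $\mathbb Ee^{|\xi|^2/4}\le2^{d/2}$, which bounds $\xi$. Also $|\dot\xi|\le|\mathfrak p|$. Given $\mathfrak q$, the variable $\xi\cdot\dot\xi$ is a centered Gaussian with variance at most $|\xi|^2$.

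For the terms containing $B$, condition on $\mathfrak q$. We use the Gaussian inequality $\|\psi-\mathbb E\psi\|_j\le C\sqrt j\,\|\nabla\psi\|_j$ [Pis86]. We also use the bound
$$\mathbb E\Big\|\sum_i\mathfrak p_iB_i\Big\|_{\rm op}\le\Big(2\log(2d)\Big\|\sum_iB_i^2\Big\|_{\rm op}\Big)^{1/2}$$
for the symmetric slices $B_i$ of $B$ [Tro15].

The Frobenius condition says that $\sum_iB_i^2\preceq I$. Hence the $1$-Lipschitz function $\|B[\mathfrak p]\|_{\rm op}$ has $L^j$ norm at most $C\sqrt{j+\log d}$. Moreover $\mathbb E|B[\mathfrak p,\mathfrak p]|^2=|B[I]|^2+2\|B\|_F^2\le3d$, and the gradient of $|B[\mathfrak p,\mathfrak p]|$ has norm at most $2\|B[\mathfrak p]\|_{\rm op}$. Therefore
$$\|B[\mathfrak p,\mathfrak p]\|_j\le\sqrt{3d}+C\sqrt{j(j+\log d)}\le C\sqrt d.$$
Finally, $B[\mathfrak p,\mathfrak p,\mathfrak p]$ is centered with gradient $3B[\mathfrak p,\mathfrak p]$, so its $L^j$ norm is at most $C\sqrt{dj}$. This proves (4).

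### 4.2 Proof of Lemma 6

Write $\approx$ for equality up to $C\eta^3\sqrt{dj}$ in $L^j$. Since $\eta\le d^{-1/4}$, this absorbs errors of size $\eta^5d$ and $\eta^7d^{3/2}$. All remainders below are bounded by (4) and the inequalities of Minkowski and Hölder.

The local errors are
$$\delta q:=q_1-\mathfrak q_\eta=\tfrac12\int_0^\eta(\eta-t)^2\dot\xi_t\,dt,$$
$$\delta p:=p_1-\mathfrak p_\eta=-\tfrac12\int_0^\eta t(\eta-t)\ddot\xi_t\,dt-\tfrac\eta2\big(\nabla f(q_1)-\xi_\eta\big).$$
Both have size $O(\eta^3\sqrt d)$. The exact flow conserves $H$, so $H_1-H_0\approx\xi_\eta\cdot\delta q+\mathfrak p_\eta\cdot\delta p$.

We substitute
$$\xi_\eta=\xi_t+(\eta-t)\dot\xi_t+O(\eta^2\sqrt d),\quad\mathfrak p_\eta=\mathfrak p_t-(\eta-t)\xi_t+O(\eta^2\sqrt d),\quad\dot\xi_t=\dot\xi_0+O(\eta\sqrt d).$$
The three contributions become
$$\xi_\eta\cdot\delta q\approx\tfrac12\int_0^\eta(\eta-t)^3|\dot\xi_t|^2dt\approx\tfrac{\eta^4}8|\dot\xi_0|^2,$$
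$$-\tfrac12\int_0^\eta t(\eta-t)\,\mathfrak p_\eta\cdot\ddot\xi_t\,dt\approx\tfrac12\int_0^\eta t(\eta-t)^2\,\xi_t\cdot\ddot\xi_t\,dt\approx-\tfrac{\eta^4}{24}|\dot\xi_0|^2,$$
$$-\tfrac\eta2\,\mathfrak p_\eta\cdot\big(\nabla f(q_1)-\xi_\eta\big)\approx-\tfrac\eta2\,\dot\xi_\eta\cdot\delta q\approx-\tfrac{\eta^4}{12}|\dot\xi_0|^2.$$
In the second line we wrote $\xi\cdot\ddot\xi=\frac d{dt}(\xi\cdot\dot\xi)-|\dot\xi|^2$ and integrated the first term by parts. The three coefficients sum to zero. ∎

### 4.3 Proof of Lemma 2

Take $j=(2eC_0\Lambda)^2+2\ell$ and $h=eC_0\Lambda\sqrt j$. Then $h\le j/2$ and $h\le C(\Lambda^2+\Lambda\sqrt\ell)$. Lemma 6 and Markov's inequality give $\mathbb P(H_1-H_0>h/K)\le e^{-j}$.

If $\max_kH_k-H_0>h$, there is a first $k<K$ with $H_{k+1}-H_k>h/K$, and for this $k$ we have $H_k-H_0\le h$. By (1), each value of $k$ has probability at most $e^{h-j}$. The total is at most $Ke^{-j/2}\le\delta$. ∎

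## 5 Construction of the target

### 5.1 One oscillator

For a potential $V$ on $\mathbb R$, let $\varphi_t$ be its Hamiltonian flow on $\mathbb R^2$ and let $\mathcal L=p\,\partial_y-V'\partial_p$ be the generator. Write $\langle\cdot\rangle$ for the average under $\nu\propto e^{-V(y)-p^2/2}$. The leading correction in the modified Hamiltonian of the leapfrog scheme is $\eta^2G$, where
$$G=\tfrac1{12}V''p^2-\tfrac1{24}V'^2.$$
We need an observable that averages to zero along every exact orbit but is correlated with $G$.

**Lemma 7.** *There are smooth functions $V,w$ on $\mathbb R$, with $V-y^2/2$ and $w$ compactly supported and $1/2\le V''\le2$, such that*
$$\varphi_{2\pi}=\mathrm{id},\qquad\int_0^{2\pi}w\circ\varphi_t\,dt=0,\qquad\langle Gw\rangle<0.$$
*For each $0<\omega\le1/2$ there is a smooth function $W(y,p)$, even in $p$, such that*
$$\mathcal L^2W=-(w+\omega^2W),\qquad\langle W\rangle=0,\qquad\langle wW\rangle\ge0.$$
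*The function $W$ and each of its derivatives are bounded uniformly in $\omega$.*

The proof is in Appendix A.

### 5.2 The potential

Let $n=\lfloor d/2\rfloor$ and write $q=(x,y,u)\in\mathbb R^2\times\mathbb R^n\times\mathbb R^{d-2-n}$. From now on, $v=(v_1,v_2)$ is the momentum of $x$ and $p_i$ is the momentum of $y_i$.

We use a large constant $C_1$ and a small constant $a\le1$. The constants are chosen in this order: $C_1$ in Lemma 10, then $a$, then $\beta_0$, and finally $c,C$ in (3). Set
$$\theta=\eta^2\sqrt n,\qquad\omega=4\pi/T,\qquad D=T^3,\qquad r=\sqrt{\log T},$$
$$g=-a\theta\langle G(w+\omega^2W)\rangle,\qquad\Omega=\omega^2+a^2\langle w(w+\omega^2W)\rangle,\qquad R=\frac g\omega,\qquad x_*=\frac g{\omega^2}.$$
By Lemma 7, $g\asymp a\theta$, so $R\asymp\Lambda$. Under (3),
$$\theta\le1,\quad\eta\ge d^{-1/2},\quad K\le d,\quad\log d\le T^2,\quad100r\le R\le T/100,\quad\Omega\le Ca.$$

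Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
$$\Gamma(t)=t^2(1-\chi(t)),\qquad b=b(x_2)=x_2\big(1-\chi(2x_2/r)\big)\chi\big(x_2/(2D)\big).$$
Thus $0\le b\le4D$, with $b=0$ for $x_2\le r/2$ and $b=x_2$ on $[r,2D]$. The potential is
$$f(x,y,u)=\Psi\big(x,s(y)\big)+\sum_{i=1}^nV(y_i)+\tfrac12|u|^2,\qquad s(y)=n^{-1/2}\sum_{i=1}^nw(y_i),$$
where
$$\begin{aligned}\Psi(x,s)={}&\underbrace{\Gamma(|x_1|-D)+\Gamma(|x_2|-D)}_{\text{box}}+\underbrace{R^2\chi(|x_1|/R)\,\chi(4x_2/x_*)}_{\text{wall}}\\&+\frac\Omega2b^2-a\,b\,s\,\chi\Big(\frac{|s|}{C_1(r+b)}\Big).\end{aligned}$$
The modes are
$$\mathcal M_\pm=\{q:\ 2R\le\pm x_1\le D,\ -D\le x_2\le0\}.$$
Both $\Psi$ and $\nabla\Psi$ vanish on them. To pass from one mode to the other, a path must either climb the wall or go around its end, at $x_2\asymp x_*$. Both routes cost free energy of order $R^2$.

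### 5.3 Proof of Lemma 3

The derivative bounds are checked in Appendix A. The symmetry and the Gaussian factor are immediate.

Since $w$ is bounded and centered,
$$\log\mathbb E_{\nu^{\otimes n}}e^{abs}=\tfrac12a^2b^2\langle w^2\rangle+O(D^3/\sqrt n).$$
We also have $e^{abs\chi}\le1+e^{abs}$ and $\Omega\ge\omega^2+a^2\langle w^2\rangle$. So the unnormalized marginal density $\mathbb E_{\nu^{\otimes n}}e^{-\Psi}$ of $x$ is at most
$$3\exp\big(-\text{box}-\text{wall}-\omega^2b^2/2\big).$$

This marginal equals $1$ on the two rectangles that define the modes, whose total area is at least $D^2$. Its integral over the rest of the plane is at most $CD(R+r+1/\omega)\le CDT$. Hence the modes have mass at least $1-CT^{-2}$.

On the strip $|x_1|\le R$, the wall equals $R^2$ for $x_2\le x_*/4$. For $x_*/4\le x_2\le2D$ we have $\omega^2b^2/2\ge R^2/32$, and for $x_2>2D$ the box term is $(x_2-D)^2$. The strip therefore has mass at most $CRD^{-1}e^{-R^2/32}\le e^{-R^2/32}$. ∎

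## 6 Barrier crossing

### 6.1 Notation and proof strategy

For a function $A(y,p)$ of one oscillator, define
$$Z_A=n^{-1/2}\sum_{i=1}^n\big(A(y_i,p_i)-\langle A\rangle\big),$$
so that $s=Z_w$. Put $\lambda=\partial_s\Psi$ and $J=V''p^2+V'^2$, and let $\mathcal A_0=\{w,G,W,\mathcal LW,J\}$. The variables $(x,y)$ evolve independently of $u$. We write $f^\circ$ and $H^\circ$ for their potential and Hamiltonian.

Let $\mathcal G$ be the set of phase points whose coordinates are all at most $T^4$ in absolute value and which satisfy $|Z_A|\le T^4$ for all $A\in\mathcal A$. Here $\mathcal A\supset\mathcal A_0$ is a finite family listed in Appendix B.

The symbol $\Delta$ denotes the increment over one leapfrog step, and step $k$ occurs at time $k\eta$. The notation $O^*$ hides a factor $T^C$. Since $T$ is large, this exponent does not depend on $C_1$ or $a$. We take $c$ in (3) small enough that every $O^*(\eta)$ term tends to zero.

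We first compute the drift of the variables $Z_A$. It shows that a small correction of $x_2$ moves as a harmonic oscillator under the constant force $g$. This oscillator swings out to about $2x_*$ and returns, while $x_1$ passes the wall at constant speed.

### 6.2 Intermediate results

The next three lemmas are proved in Appendix B.

**Lemma 8 (Drift).** *For a step that starts in $\mathcal G$ and for $A\in\mathcal A_0$,*
$$\Delta Z_A=\eta\Big(Z_{\mathcal LA}+\big\langle(\theta G+\lambda w)\,\mathcal LA\big\rangle\Big)+O^*(\eta^2).$$
*Moreover, $\Delta Z_A$, $\Delta x$ and $\Delta\nabla\Psi$ are $O^*(\eta)$.*

The term containing $\theta G$ is the accumulated discretization error. It has no counterpart in the exact flow.

**Lemma 9 (Modified energy).** *If $z_0,\dots,z_k\in\mathcal G$ and $k\le K$, then $H^\circ+\theta Z_G$ changes by $O^*(\eta)$ between steps $0$ and $k$.*

Put $\Sigma=|Z_w|+|Z_G|+|Z_W|+|Z_{\mathcal LW}|$. Call a trajectory that starts in a mode *regular* if it has the following two properties.

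1. At every step $k\le K$, we have $z_k\in\mathcal G$ and $\Sigma\le C_1(r+b)$.
2. If $q_K$ lies in a mode, the acceptance probability is at least $T^{-1/2}$.

**Lemma 10.** *There is a universal choice of $C_1$, independent of $a$ and $\beta_0$, such that*
$$\mathbb P\big(q_0\in\mathcal M_-\cup\mathcal M_+\text{ and the trajectory is not regular}\big)\le T^{-20}.$$

### 6.3 Proof of Lemma 4

Consider the initial conditions
$$x_1\in[-T/4-1,-T/4],\quad x_2\in[-1,0],\quad v_1\in[1,1.01],\quad v_2\in[r,2r].$$
They have $q_0\in\mathcal M_-$, and their probability is at least $cD^{-2}e^{-2r^2}=cT^{-8}$. We show that every regular trajectory with such initial conditions ends in $\mathcal M_+$. Lemma 10 then gives
$$\mathcal Q(\mathcal M_-,\mathcal M_+)\ge T^{-1/2}(cT^{-8}-T^{-20})\ge T^{-9}.$$

Let $\mathcal O$ be the union of $\{|x_1|\le2R,\ x_2\le x_*/2\}$ and the complement of $(-D,D)^2$. It contains the supports of the box and wall terms. We analyze the steps before $x$ first enters $\mathcal O$ and find that $x$ stays at distance at least $1$ from $\mathcal O$. A step moves $x$ by $o(1)$, so this also proves that $x$ never enters $\mathcal O$.

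During these steps $v_1$ is constant. Hence $|x_1|\le2R+1$ only at times in $[0.22T,0.28T]$. By regularity, the cutoff in $s$ is inactive. Thus $\lambda=-ab$, and the force on $x_2$ is $b'(as-\Omega b)$. Define
$$X=x_2+aZ_W,\qquad P=v_2+aZ_{\mathcal LW}.$$
For small enough $a$, regularity gives
$$|b'(as-\Omega b)|\le\frac r{100}\ \ \text{if }x_2\le3r,\qquad|X-x_2|+|P-v_2|\le\frac{x_2}{100}\ \ \text{if }x_2\ge\frac r2.\tag{5}$$

**Departure.** By (5), $x_2$ first exceeds $2r$ at a time $t_1\le3$. At that time $X$ and $P$ take values $X_1\in[1.9r,2.1r]$ and $P_1\in[0.9r,2.1r]$.

**Excursion.** This phase runs from $t_1$ to the first later step with $x_2<r$. Until that step $b=x_2$, so
$$\Delta x_2=\eta v_2+O^*(\eta^2),\qquad\Delta v_2=\eta(as-\Omega x_2)+O^*(\eta^2).$$
Since $\mathcal LW$ is odd in $p$, Lemmas 7 and 8 give
$$\Delta Z_W=\eta Z_{\mathcal LW}+O^*(\eta^2),$$
$$\Delta Z_{\mathcal LW}=-\eta\Big(s+\omega^2Z_W+\big\langle(\theta G-ax_2w)(w+\omega^2W)\big\rangle\Big)+O^*(\eta^2).$$
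By the definitions of $g$ and $\Omega$, these combine to the closed system
$$\Delta X=\eta P+O^*(\eta^2),\qquad\Delta P=\eta(g-\omega^2X)+O^*(\eta^2).$$

Each step thus multiplies $P+i\omega(X-x_*)$ by $e^{i\omega\eta}$, up to an additive error $O^*(\eta^2)$. These errors sum to $O^*(\eta)$. So at time $t_1+t$ we have $(X,P)=(\bar X(t),\bar X'(t))+o(1)$, where
$$\bar X(t)=x_*-(x_*-X_1)\cos\omega t+\frac{P_1}\omega\sin\omega t.$$

Since $R\ge100r$, both $X_1$ and $P_1/\omega$ are at most $x_*/40$. The first maximum of $\bar X$ is therefore at a time $t_*$ with $3\pi/4\le\omega t_*\le\pi$, and $\bar X$ is symmetric about $t_*$. Furthermore,
$$X_1\le\bar X\le3x_*\ \text{ on }[0,2t_*],\qquad\bar X(t)\ge0.9x_*\ \text{ for }\pi/2\le\omega t\le3\pi/2.$$

By (5), the excursion lasts at least until time $t_1+2t_*\ge3T/8$, and $x_2\le4x_*<D-1$ throughout. At all times in $[0.22T,0.28T]$ we have $x_2\ge0.8x_*$, so the trajectory misses the wall.

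For $0\le t\le2$ we have $\bar X'(2t_*+t)=-P_1+O(1)$, and hence $\bar X(2t_*+2)<r/2$. The excursion therefore ends by time $T/2+6$, with $v_2\in[-2.2r,-0.8r]$.

**Return.** By (5), $x_2$ reaches $0$ within two further units of time. It then moves with a constant velocity in $[-2.3r,-0.7r]$. At time $T$ we have $x_2\in[-3rT,0]$ and $x_1\in[T/2,T]$. Thus $q_K\in\mathcal M_+$. ∎

## 7 Proposal overlap within a mode

The overlap bound of [CGJ23] requires short trajectories. Here periodicity reduces the long trajectory to a short one. Let $\mathcal P_q$ be the *free* proposal, that is, the law of $q_K$ given $q_0=q$ when $\Psi$ is replaced by $0$.

**Lemma 11.** *If all coordinates of $q$ and $q'$ are at most $T^4$ in absolute value, then $d_{\rm TV}(\mathcal P_q,\mathcal P_{q'})\le C|q-q'|+o(1)$.*

*Proof.* The free proposal is a product measure, and its $x$-marginal is $\mathcal N(x,T^2I)$. Consider a coordinate with potential $V$; the argument for $u^2/2$ is the same. Let $F$ be its leapfrog map.

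By periodicity, each derivative of $\varphi_t$ is bounded uniformly in $t$. On the ball of radius $4T^4$, each map $\varphi_{-(k+1)\eta}\circ F\circ\varphi_{k\eta}$ is therefore within $O^*(\eta^2)$ of the identity in $C^2$. Composing these $K$ maps shows that $F^K$ is within $O^*(\eta)$ of $\varphi_T=\varphi_1$ in $C^2$ on $[-2T^4,2T^4]^2$.

Let $Y^K$ and $Y^0$ be the position components of $F^K$ and $\varphi_1$. Sturm comparison gives $\partial_pY^0\ge\sin(\sqrt2)/\sqrt2>2/3$. Hence the function
$$Y=Y^0+\chi(|y|/T^4)\,\chi(|p|/T^4)\,(Y^K-Y^0)$$
has bounded first and second derivatives, and $\partial_pY\ge1/2$ everywhere. Replacing $Y^K$ by $Y$ in all coordinates changes the proposal with probability at most $2de^{-T^8/2}$.

For $p\sim\mathcal N(0,1)$, the law of $Y(y,p)$ has score $p\varrho-\partial_p\varrho$ with respect to the parameter $y$, where $\varrho=\partial_yY/\partial_pY$. Its Fisher information is thus bounded. So the Hellinger distance between the laws at $y$ and $y'$ is at most $C|y-y'|$. Squared Hellinger distance is subadditive over products, and the claim follows. ∎

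### 7.1 Proof of Lemma 5

Call $q\in\mathcal M$ *good* if the trajectory from $q$ is regular with probability at least $0.99$. The other points of $\mathcal M$ have measure at most $100T^{-20}$. Good points satisfy the coordinate bound in Lemma 11.

Under the free dynamics, $x$ moves along a straight line. A free trajectory that starts and ends in $\mathcal M$ therefore stays in $\mathcal M$ and coincides with the true trajectory. Also $\mathcal P_q(\mathcal M)\ge1/5$ for every $q\in\mathcal M$, because the sides of the rectangle are much longer than $T$.

For good points with $|q-q'|\le c$, Lemma 11 now gives
$$\mathcal T_q(S^c)+\mathcal T_{q'}(S)\ge T^{-1/2}\big(\mathcal P_q(\mathcal M)-d_{\rm TV}(\mathcal P_q,\mathcal P_{q'})-0.02\big)\ge T^{-1/2}/10.$$

Let $S_1$ be the set of good points of $S\cap\mathcal M$ with $\mathcal T_q(S^c)<T^{-1/2}/20$. Define $S_2\subset S^c\cap\mathcal M$ symmetrically, and put $S_3=\mathcal M\setminus(S_1\cup S_2)$. Then $\operatorname{dist}(S_1,S_2)\ge c$, and by reversibility
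$$\mu(S_3)\le40T^{1/2}\mathcal Q(S,S^c)+100T^{-20}.$$

The measure $\mu(\cdot\mid\mathcal M)$ is a product of two uniform laws on intervals of length at most $D$ and of one-dimensional $\frac12$-strongly log-concave laws. The Cheeger constant of a product is at least a universal constant times the smallest Cheeger constant of its factors [BH97]. Hence $\min\{\mu(S_1),\mu(S_2)\}\le CD\mu(S_3)$. Adding $\mu(S_3)$ and using $D=T^3$ proves the lemma. ∎

## Appendix A. Additional proofs for the construction

### Proof of Lemma 7

Fix a nonzero even function $\sigma\in C_c^\infty(\mathbb R)$. For small $\alpha$, define $V_\alpha$ by
$$V_\alpha\big(\zeta+\alpha\sigma(\zeta)\big)=\zeta^2/2.$$
Fix $\alpha>0$ small enough that $1/2\le V_\alpha''\le2$, and set
$$V=V_\alpha,\qquad w=\partial_\alpha V_\alpha=-\frac{\zeta\sigma(\zeta)}{1+\alpha\sigma'(\zeta)}.$$

In the coordinates $(\zeta,p)$, the orbits are the circles $(\rho\sin\vartheta,\rho\cos\vartheta)$, traversed with $dt=(1+\alpha\sigma'(\zeta))\,d\vartheta$. Since $\sigma'$ is odd, the period is $2\pi$. Since $\zeta\sigma(\zeta)$ is odd, $\oint w\,dt=-\oint\zeta\sigma(\zeta)\,d\vartheta=0$. In particular $\langle w\rangle=0$.

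The same substitution gives $\int e^{-V_\alpha}=\sqrt{2\pi}$ and
$$I(\alpha):=\langle V_\alpha'^2\rangle=\mathbb E_{\zeta\sim\mathcal N(0,1)}\frac{\zeta^2}{1+\alpha\sigma'(\zeta)}=\mathbb E_{\zeta\sim\mathcal N(0,1)}\frac{\zeta^2}{1-\alpha^2\sigma'(\zeta)^2}.$$
Hence $I'(\alpha)>0$. Differentiating the original integral over $y$ and integrating by parts gives
$$I'(\alpha)=\langle2V'w'-V'^2w\rangle=\langle(V'^2-2V'')w\rangle=-24\langle Gw\rangle.$$

Finally, let $w_j=\frac1{2\pi}\int_0^{2\pi}e^{-ijt}\,w\circ\varphi_t\,dt$. These functions are orthogonal in $L^2(\nu)$ and sum to $w$. They satisfy $w_0=0$, $\mathcal Lw_j=ijw_j$ and $w_j(y,-p)=w_{-j}(y,p)$, and each of their derivatives is bounded uniformly in $j$. Therefore $W=\sum_{j\ne0}w_j/(j^2-\omega^2)$ has the stated properties. ∎

### The derivative bounds in Lemma 3

The box and wall terms have bounded second and third derivatives, since $x_*\ge4R\ge4$.

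View the other two terms of $\Psi$ as functions of $(b,s)$. The cutoff is supported on $|s|\le2C_1(r+b)$, so their derivatives of order $j\in\{1,2,3\}$ are $O((r+b)^{2-j})$. The definition of $b$ gives $|b'|\le C$ and $(r+b)(|b''|+|b'''|)\le C$. By the chain rule, $\nabla^2\Psi$ and $\nabla^3\Psi$ are bounded, and $|\partial_s\Psi|\le CD\le\sqrt n$.

The function $s(y)$ satisfies $|\nabla s|\le C$. Its second and third derivatives are diagonal tensors with entries $O(n^{-1/2})$, so $\|\nabla^2s\|_F\le C$.

Now differentiate $\Psi(x,s(y))$ two and three times. The terms $\partial_s\Psi\,\nabla^2s$ and $\partial_s\Psi\,\nabla^3s$ are diagonal with bounded entries, as are the corresponding derivatives of $\sum_iV(y_i)+|u|^2/2$. All other terms have bounded Frobenius norm. Both norms in the definition of $\mathcal F_d$ are therefore at most $C$, and a small enough $\beta_0$ completes the proof. ∎

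## Appendix B. Additional proofs for the barrier crossing

Define
$$e_4=-\tfrac1{24}V''''p^4+\tfrac18V'''V'p^2,\qquad e_5=-\tfrac1{80}V^{(5)}p^5+\tfrac1{12}V''''V'p^3-\tfrac1{16}V'''V'^2p.$$
Both have mean zero, the first by integration by parts and the second by parity.

Let $\{A,B\}=\partial_yA\,\partial_pB-\partial_pA\,\partial_yB$. The family $\mathcal A$ consists of:

- $\mathcal L^jA$ for $0\le j\le3$, $\{A,G\}$ and $\{A,w\}$, for each $A\in\mathcal A_0$;
- $w''p^2$, $w'''p^3$, $V'w'$, $e_4$ and $e_5$.

All these functions and their derivatives grow at most polynomially, uniformly in $\omega$. Below, a bar denotes the average of the values before and after a step.

### Proof of Lemma 8

Let $F$ be the leapfrog map of $V$. The local errors in Section 4.2 give
$$F-\varphi_\eta=\eta^3(\partial_pG,-\partial_yG)+O^*(\eta^4).$$
The coupling adds the force $-n^{-1/2}\lambda w'(y_i)$ to oscillator $i$, and $\lambda=O^*(1)$ everywhere. So its true update is
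$$F(y_i,p_i)-\eta n^{-1/2}\bar\lambda\,\big(0,w'(y_i)\big)+O^*(\eta^2n^{-1/2}).$$
By Taylor's theorem, for each oscillator,
$$\Delta A=\sum_{j=1}^3\frac{\eta^j}{j!}\mathcal L^jA+\eta^3\{A,G\}+\eta n^{-1/2}\bar\lambda\{A,w\}+O^*(\eta^4+\eta^2n^{-1/2}).$$

Sum over the oscillators and divide by $\sqrt n$. We have $\langle\mathcal L^jA\rangle=0$ for $j\ge1$, $\eta^4\sqrt n\le\eta^2$ and $n^{-1/2}\le2\eta$. The bounds that define $\mathcal G$ then give
$$\Delta Z_A=\eta Z_{\mathcal LA}+\eta\theta\langle\{A,G\}\rangle+\eta\bar\lambda\langle\{A,w\}\rangle+O^*(\eta^2).$$

In particular $\Delta s=O^*(\eta)$. The leapfrog formula gives $\Delta x=O^*(\eta)$, so $\Delta\nabla\Psi=O^*(\eta)$ and we may replace $\bar\lambda$ by $\lambda$. Integration by parts gives $\langle\{A,B\}\rangle=\langle B\,\mathcal LA\rangle$, which completes the proof. ∎

### Proof of Lemma 9

For a function $\psi$ of position, define its trapezoidal error over one step by
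$$\mathcal R\psi=\Delta\psi-\overline{\nabla\psi}\cdot\Delta q=-\frac12\int_0^\eta t(\eta-t)\frac{d^3}{dt^3}\psi\Big(q+t\frac{\Delta q}\eta\Big)dt.$$
Expanding the kinetic energy gives the exact identity
$$\Delta H^\circ=\mathcal Rf^\circ+\tfrac{\eta^2}8\Delta|\nabla f^\circ|^2.\tag{6}$$
We treat its three contributions separately, using $\Delta y_i/\eta=p_i-\frac\eta2V'(y_i)+O^*(\eta n^{-1/2})$.

**The oscillators.** Since $\mathcal LJ=V'''p^3$, Taylor's theorem gives, for each oscillator,
$$\mathcal RV=-\tfrac{\eta^3}{12}\mathcal LJ+\eta^4e_4+\eta^5e_5+O^*(\eta^6+\eta^4n^{-1/2}).$$
We sum over $i$ and use $\langle e_4\rangle=\langle e_5\rangle=0$. In Lemma 8 with $A=J$, the average vanishes by parity. Therefore
$$\mathcal R\sum_iV(y_i)=-\tfrac{\eta\theta}{12}Z_{\mathcal LJ}+O^*(\eta^2)=-\tfrac\theta{12}\Delta Z_J+O^*(\eta^2).$$

**The coupling.** Let $\varsigma(t)=s(y+t\Delta y/\eta)$. Lemma 8 gives $\Delta\Psi=\overline{\nabla_x\Psi}\cdot\Delta x+\bar\lambda\Delta s+O^*(\eta^2)$. Hence
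$$\mathcal R\big[\Psi(x,s(y))\big]=\bar\lambda\,\mathcal Rs-\tfrac\eta4\Delta\lambda\,\big(\varsigma'(\eta)-\varsigma'(0)\big)+O^*(\eta^2).$$
On $\mathcal G$ we have
$$\mathcal Rs=-\tfrac{\eta^3}{12}Z_{w'''p^3}+O^*(\eta^4\sqrt n)=O^*(\eta^2),\qquad\varsigma'(\eta)-\varsigma'(0)=\eta\sqrt n\langle w''\rangle+O^*(1).$$
So the coupling contributes $-\frac\theta4\langle w''\rangle\Delta\lambda+O^*(\eta^2)$.

**The gradient term.** This term telescopes exactly. At steps $0$ and $k$,
$$\tfrac{\eta^2}8|\nabla f^\circ|^2=\tfrac{\eta^2n}8\langle V'^2\rangle+\tfrac\theta8Z_{V'^2}+\tfrac\theta4\langle V'w'\rangle\lambda+O^*(\eta^2).$$

Now sum (6) over the steps. The terms in $\lambda$ cancel because $\langle V'w'\rangle=\langle w''\rangle$. The remaining terms give the claim, since $V'^2/8-J/12=-G$ and $K\eta^2=O^*(\eta)$. ∎

### Proof of Lemma 10

**Tails at equilibrium.** For independent centered variables and $j\ge2$, Rosenthal's inequality in the form of [Pin94] states that
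$$\Big\|\sum_iX_i\Big\|_j\le C\sqrt j\,\Big\|\sum_iX_i\Big\|_2+Cj\,\big\|\max_i|X_i|\big\|_j.$$
Under $\nu^{\otimes n}$, for $A\in\mathcal A$ and $4\le j\le T^{10}$, it gives
$$\|Z_A\|_j\le C\big(\sqrt j+j^Cn^{-1/4}\big)\le C\sqrt j.$$
Hence $\nu^{\otimes n}(|Z_A|>t)\le Ce^{-ct^2}$ for $t\le4T^4$. In particular, for some $c_2>0$ that does not depend on $C_1$ or $a$,
$$\mathbb E_{\nu^{\otimes n}}\big[e^{2c_2\Sigma^2}\mathbf 1\{\Sigma\le4T^4\}\big]\le C.\tag{7}$$

By Section 5.3, the law of $(x,y,p)$ under $\pi$ is at most
$$D^{-2}e^{-\text{box}}\,e^{b|s|}\,dx\,d\nu^{\otimes n}.\tag{8}$$
Hoeffding's lemma gives $\mathbb E_{\nu^{\otimes n}}e^{2b|s|}\le e^{CT^6}$. Cauchy–Schwarz and the tail bounds then give
$$\pi(\mathcal G^c)\le Cd\,e^{CT^6-cT^8}\le e^{-T^7}.$$

Let $E=\{C_1(r+b)/4<\Sigma\le4T^4\}$. On $E$ we have $\Sigma+b|s|\le4\Sigma^2/C_1$. If $C_1\ge4/c_2$, then (7) and (8) yield
$$\mathbb E_\pi\big[e^\Sigma\mathbf 1_E\big]\le CT^{-c_2C_1^2/16}.\tag{9}$$

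**Staying in $\mathcal G$.** Apply Lemma 2 to $f(\beta_0\,\cdot)$ with step-size $\eta/\beta_0$ and $\delta=e^{-T}$. It shows that $\max_kH_k-H_0\le CT^2$ with probability at least $1-e^{-T}$. By (1), the trajectory leaves $\mathcal G$ with probability at most
$$e^{-T}+(K+1)e^{CT^2-T^7}\le2e^{-T}.$$

**The bound on $\Sigma$.** Consider trajectories that start in a mode, stay in $\mathcal G$ and have $z_0\notin E$. For them $\Sigma(z_0)\le C_1r$, so Lemma 9 gives
$$H_k^\circ-H_0^\circ\le\Sigma(z_k)+C_1r+1.\tag{10}$$
Apply (1) to the $(x,y)$ system with $\psi=e^\Sigma\mathbf 1_E$. By (9) and (10), for each fixed $k$, such a trajectory has $z_k\in E$ with probability at most $Ce^{C_1r}T^{-c_2C_1^2/16}$. By (9), the event $z_0\in E$ obeys the same bound.

By Lemma 8, $\Sigma$ and $b$ change by at most $T^{C_2}\eta$ per step, where $C_2$ does not depend on $C_1$. So there is a grid of at most $3T^{C_2+1}$ steps between which they change by at most $1$. Choose $C_1$ so that also $c_2C_1^2/16\ge C_2+23$.

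Since $e^{C_1r}=T^{o(1)}$, a union bound shows that the trajectory avoids $E$ on the grid, except with probability $T^{-21}$. In that case, at every step,
$$\Sigma\le C_1(r+b+1)/4+1\le C_1(r+b).$$

**Acceptance.** If $q_K$ lies in a mode, then $b=0$ there, and (10) gives $H_K^\circ-H_0^\circ\le2C_1r+1$.

By the identity (6) applied to the Gaussian block, its energy error is $\frac{\eta^2}8(|u_K|^2-|u_0|^2)$. On each of its coordinates, the leapfrog map is a rotation in the variables $(\sqrt{1-\eta^2/4}\,u,\ p)$. The coordinates of $u_K$ are therefore independent centered Gaussians of variance $1+O(\eta^2)$. Since $\eta^4d\le1$, the chi-squared tail bound shows that this error is at most $Cr$, except with probability $T^{-21}$.

Altogether $H_K-H_0\le Cr\le\frac12\log T$. The exceptional probabilities sum to at most $T^{-20}$. ∎
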